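# An error catastrophe in linear Hebbian learning with sparse inputs and power-law leaks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear neuron obeying Hebb's rule extracts the principal component of its inputs. If updates leak between synapses, one may expect an analogue of Eigen's error catastrophe, and hence a limit on network size. The averaged learning equation shows no such limit for symmetric leaks of fixed quality and finite mean range along a dendrite.

We study the stochastic rule itself, at a constant learning rate $\gamma$. The synapses fill a box in $\mathbb Z^d$. Inputs fire one at a time, and one fires $\lambda$ times as often as each of the others. The leak profile is symmetric, has a finite moment of some positive order, and is bounded below by an inverse power of the distance. For every $d$ and every $\gamma>0$ we prove that there is a sharp threshold $\lambda_c>1$. Below it, the accuracy reached after unlimited training tends to zero as the network grows. Above it, the accuracy stays bounded away from zero. For leaks comparable to $|y|^{-p}$, the threshold does not disappear as the quality approaches perfection: it converges to
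$$\frac{(1+\gamma)^{d/p}-1}{(d/p)\log(1+\gamma)}>1 .$$

## 1 The model and earlier work

The neuron has one synapse at each site of $\Omega_L=\{i\in\mathbb Z^d:|i|\le L\}$, where $|\cdot|$ is the maximum norm. Its size is $n=(2L+1)^d$. The case $d=1$ describes an unbranched dendrite. An input $x$ produces the output $\eta=\sum_i w_ix_i$, and the weights change by the normalized Hebb rule of Oja [O] with an error matrix $T$:
$$w\ \longleftarrow\ \frac{w+\gamma\eta\,Tx}{\|w+\gamma\eta\,Tx\|}.\tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm. We neither expand (1) in $\gamma$ nor average it.

The inputs spike according to independent Poisson processes, and a spike at $i$ presents the vector $x=\pm e_i$. The sign cancels in (1). Input $0$ has rate $\lambda\ge1$ and all others have rate $1$. The correlation matrix per unit time is therefore $C=\mathrm{diag}(\lambda,1,\dots,1)$, and the vector to be learned is $e_0$.

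We take $T_{ij}=K(i-j)$, where $K$ is an even probability distribution on $\mathbb Z^d$. Whatever leaks out of $\Omega_L$ is lost. The *quality* $Q=K(0)$ does not depend on $n$. Our assumption is that, for some $b>0$, $p>d$ and $\alpha\in(0,1]$,
$$K(y)\ge b(1+|y|)^{-p}\ \text{ for all }y,\qquad \sum_y|y|^\alpha K(y)<\infty .\tag{H}$$
Thus a nearest-neighbor or exponential profile qualifies once a power-law tail is added to it, however faint and steep.

Performance is measured by $\cos\theta=w_0/\|w\|$. We start from any nonzero, nonnegative weights and put
$$A_L(\lambda)=\lim_{t\to\infty}E\cos\theta(t).$$
Lemma 2.1 shows that this limit exists and does not depend on the initial weights.

The preprint [P] showed that the averaged rule is attracted to the principal eigenvector of $TC$. It asked whether a threshold like Eigen's [E] limits the size of a working network. The steep performance curves found there rest on a quality $Q=q^n$ that deteriorates with size. The averaged model was developed in [RCA]. For two inputs, [RA] found a bifurcation only when the inputs are unbiased. Abrupt failures were observed in simulations of nonlinear rules [CA]. Other known limits concern the learning time [Br], or the step size for dense inputs [D]. Neither operates here: time is unlimited, and when $T=I$ the rule (1) learns $e_0$ from positive initial weights for every $n$, $\gamma$ and $\lambda>1$.

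Let
$$G=\sum_{k\ge1}K^{*k}(0),\qquad \lambda_0=1+1/G .$$
At fixed quality, the averaged model learns at all sizes as soon as $\lambda>\lambda_0$ (Section 2). If the random walk with step $K$ is recurrent, then $G=\infty$ and $\lambda_0=1$, so the averaged model has no threshold. This includes every profile of finite mean range on a line. The stochastic rule behaves differently.

**Theorem 1.1.** *Assume (H). For every $d\ge1$ and $\gamma>0$ there is a number $\lambda_c$, with*
$$1<\lambda_c\le\frac{\gamma}{\log(1+\gamma Q)},$$
*such that*
$$\lim_{L\to\infty}A_L(\lambda)=0\ \text{ if }1\le\lambda<\lambda_c,\qquad \liminf_{L\to\infty}A_L(\lambda)>0\ \text{ if }\lambda>\lambda_c .$$
*For fixed $K$, $\lambda_c\to\lambda_0$ as $\gamma\to0$.*

**Theorem 1.2.** *Let $K=Q\delta_0+(1-Q)J$, where $J$ is a fixed even probability distribution, $J(0)=0$, and $|y|^pJ(y)$ lies between two positive constants for $y\ne0$. Here $p>d$. For every $\gamma>0$,*
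$$\lim_{Q\uparrow1}\lambda_c=\lambda_*:=\frac{(1+\gamma)^{d/p}-1}{(d/p)\log(1+\gamma)}>1 .$$

The unnormalized weights are partition functions of a directed polymer, for which the preferred input is a defect line. For nearest-neighbor polymers in one space dimension, an arbitrarily weak defect is predicted to pin the polymer [TL]. This was proved for solvable zero-temperature models in [BSS], and [AY] bounds the critical strength from above at high temperature. We obtain the opposite conclusion when the steps have a power-law tail. Corollary 4.1 records it for the usual lattice polymer with bounded disorder.

One idea in Section 3 comes from Junk and Lacoin [JL1, JL2]: large values of a partition function can be produced in boxes of logarithmic size, and this restricts how many large values there can be. They normalize by the mean. We normalize by the almost sure growth rate, and show that long leaks force a positive tail exponent in that normalization. We then convert this into decay in time. The use of fractional moments to exclude pinning is standard; see [DGLT].

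We use the Mecke formula [LP] several times. It says that the expectation of a nonnegative sum over $k$-tuples of distinct spikes is obtained by inserting $k$ spikes, taking the expectation, and integrating their positions against the rates. The letter $c$ denotes a positive finite constant that may change from line to line.

## 2 A dynamical analysis of the finite network

We begin with the averaged model. Let $\mu_L$ be the Perron eigenvalue of $TC$ on $\Omega_L$, with positive eigenvector $v$. For $\lambda>1$, the equation $\mu_Lv=Tv+(\lambda-1)v_0Te_0$ gives
$$1=(\lambda-1)\sum_{k\ge1}\mu_L^{-k}(T^k)_{00},\qquad \frac{v_0}{\|v\|}\ge\frac{\mu_L-1}{\lambda-1}.\tag{2}$$
The number $\mu_L$ increases with $L$. By (2), $\mu_L\le1$ for all $L$ when $\lambda\le\lambda_0$. When $\lambda>\lambda_0$ we have $\mu_L>1$ for large $L$, and the averaged accuracy stays bounded away from zero.

We now return to (1). Normalization does not affect directions, so we omit it. A spike at $i$ then adds $\gamma w_iTe_i$ to $w$.

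Let $Y_{s,t}(x,y)$ be the weight at $y$ at time $t$ when $w=e_x$ at time $s$. A *chain* is a sequence of spikes in $(s,t]$ at increasing times. Writing $i_1,\dots,i_k$ for their sites,
$$Y_{s,t}(x,y)=\mathbf 1_{x=y}+\sum_{\text{chains with }i_1=x}\gamma^kK(i_2-i_1)\cdots K(y-i_k).\tag{3}$$
This also defines $Y$ for $L=\infty$. It increases when we enlarge the box, the time interval or the set of spikes. Moreover,
$$Y_{s,u}(x,y)=\sum_zY_{s,t}(x,z)Y_{t,u}(z,y)\qquad(s\le t\le u),\tag{4}$$
$$E\,Y_{0,t}(x,\cdot)=e^{\gamma tTC}e_x.\tag{5}$$

We also need the weights started from $Te_0$, namely $Z_{s,t}(y)=\sum_xK(x)Y_{s,t}(x,y)$. For every coordinatewise increasing $f\ge0$,
$$QY_{s,t}(0,\cdot)\le Z_{s,t},\qquad Ef(\gamma Z_{0,t})\le2Ef\big(Y_{0,t+1}(0,\cdot)\big).\tag{6}$$
For the second inequality, note that $\gamma Z_{0,t}\le Y_{-1,t}(0,\cdot)$ if input $0$ spikes in $(-1,0]$. That event is independent of $Z_{0,t}$ and has probability above $1/2$.

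By (4), $\log Y_{s,t}(0,0)\ge0$ is superadditive. Define
$$\Lambda_L(\lambda)=\lim_{t\to\infty}\frac1tE\log Y_{0,t}(0,0)=\sup_{t\in\mathbb N}\frac1tE\log Y_{0,t}(0,0).$$
By Kingman's theorem [Ki], both $t^{-1}\log Y_{0,t}(0,0)$ and $t^{-1}\log Y_{-t,0}(0,0)$ converge to $\Lambda_L(\lambda)$ along the integers, almost surely and in $L^1$. Exchanging two suprema shows that $\Lambda_L$ increases to $\Lambda:=\Lambda_\infty$.

Each spike at $0$ multiplies $w_0$ by $1+\gamma Q$. With (5) and Jensen's inequality, this gives
$$\lambda\log(1+\gamma Q)\le\Lambda(\lambda)\le\gamma\lambda.\tag{7}$$
The function $\Lambda$ is nondecreasing. We put
$$\Gamma=\Lambda(1),\qquad\lambda_c=\sup\{\lambda\ge1:\Lambda(\lambda)=\Gamma\}.$$
By (7),
$$\lambda_c\le\frac{\Gamma}{\log(1+\gamma Q)}\le\frac{\gamma}{\log(1+\gamma Q)}.\tag{8}$$

For the rest of this section $L$ is finite. Call a unit time interval *full* if every input spikes exactly once in it. The matrix $Y$ of a full interval has all its entries between two positive constants.

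If $(-1,0]$ and $(t,t+1]$ are full, then $\sum_{x,y}Y_{0,t}(x,y)\le cY_{-1,t+1}(0,0)$. This event has a fixed positive probability and is independent of $Y_{0,t}$. The $L^1$ convergence above therefore implies
$$\frac1tE\log\sum_{x,y}Y_{0,t}(x,y)\longrightarrow\Lambda_L(\lambda).\tag{9}$$
In particular, $t^{-1}E\log Z_{0,t}(0)$ has the same limit.

**Lemma 2.1.** *The limit $A_L(\lambda)$ exists and is independent of the initial weights.*

**Proof.** Consider the cone of vectors obtainable at time $0$ from nonnegative weights at time $-t$. These cones decrease with $t$. By Birkhoff's theorem [Bi], a full interval maps the nonnegative cone to a set of bounded diameter in Hilbert's projective metric, and contracts that metric by a fixed factor. The other intervals do not expand it. Infinitely many intervals are full, so the cones shrink almost surely to one ray. Stationarity and bounded convergence finish the proof. □

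**Lemma 2.2.** *For $1\le\lambda<\lambda'$,*
$$\Lambda_L(\lambda')-\Lambda_L(\lambda)\ \ge\ \lambda\log\frac{\lambda'}{\lambda}\cdot\frac{\gamma Q}{1+\gamma Q}\,A_L(\lambda)^2 .$$

**Proof.** Obtain the process with parameter $\lambda$ from the one with parameter $\lambda'$ by keeping each spike at $0$ with probability $\lambda/\lambda'$. Let $Z$ and $Z'$ be the respective values of $Z_{0,t}(0)$.

Let $N$ count the spikes of a chain that lie at site $0$. If each chain in $Z$ is given the extra factor $(\lambda'/\lambda)^N$, the resulting sum has conditional expectation $Z'$. Two applications of Jensen's inequality give
$$E\log Z'\ge E\log Z+\log(\lambda'/\lambda)\,E\langle N\rangle,$$
where $\langle\cdot\rangle$ averages over chains in proportion to their contribution to $Z$.

For $0<s<t$, put $w=Z_{0,s}$ and $\tilde w_y=\sum_xK(x-y)Y_{s,t}(x,0)$, $y\in\Omega_L$. A spike inserted at time $s$ and site $0$ adds $\gamma w_0\tilde w_0$ to $Z$. By the Mecke formula,
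$$E\langle N\rangle=\lambda\int_0^tE\frac{R_s}{1+R_s}\,ds,\qquad R_s=\frac{\gamma w_0\tilde w_0}{Z}.$$
Since $\tilde w_y\ge QY_{s,t}(y,0)$, equation (4) gives $Z\le Q^{-1}\|w\|\|\tilde w\|$. Hence
$$\frac{R_s}{1+R_s}\ge\frac{\gamma Q}{1+\gamma Q}\cdot\frac{w_0}{\|w\|}\cdot\frac{\tilde w_0}{\|\tilde w\|}.$$
The vectors $w$ and $\tilde w$ are independent. As $K$ is even, time reversal shows that $\tilde w$ has the law of $Z_{0,t-s}$. Divide by $t$, let $t\to\infty$, and use (9) and Lemma 2.1. □

**Conclusion.** If $\lambda<\lambda_c$, choose $\lambda'\in(\lambda,\lambda_c)$. Both growth rates in Lemma 2.2 tend to $\Gamma$ as $L\to\infty$, so $A_L(\lambda)\to0$. The main remaining task is to prove that $\lambda_c>1$.

## 3 An extension to the infinite network

In this section $L=\infty$ and $\lambda=1$, so the model is translation invariant. Set
$$W_t(y)=e^{-\Gamma t}Y_{0,t}(0,y).$$
Times are integers unless stated otherwise. By (5), $EY_{0,t}(0,y)=e^{\gamma t}g_t(y)$, where $g_t$ is the law of the walk that takes $K$-steps at rate $\gamma$.

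A *burst of size $u$ and range $\ell$* occurs at $(s,x)$ if
$$e^{-\Gamma t}Y_{s,s+t}(x,x+y)>u\quad\text{for some }1\le t\le\ell,\ |y|\le\ell,$$
where $Y$ is computed using only the spikes within distance $\ell$ of $x$. Call $\beta>0$ *admissible*, with parameters $u_0>1$ and $\ell$, if a burst of size $u_0$ and range $\ell$ has probability at least $u_0^{-\beta}$.

Let $\kappa$ be the infimum of the admissible numbers. It is finite, because many spikes at one site produce a burst. Every $\beta>\kappa$ is admissible. Letting $\ell\to\infty$ in the definition gives
$$P\Big(\sup_{t,y}W_t(y)>u\Big)\le u^{-\kappa}\qquad(u>0).\tag{10}$$

Bursts can be concatenated: at the first time one is completed, look for another at its endpoint. By (4) and the strong Markov property, an admissible $\beta$ satisfies
$$P(\text{burst of size }u_0^k\text{ and range }k\ell)\ge u_0^{-\beta k}\qquad(k\ge1).\tag{11}$$

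The next lemma is where the power-law lower bound in (H) is needed.

**Lemma 3.1.** $\kappa\ge d/p$.

**Proof.** Suppose that some $\beta<d/p$ is admissible. We construct a route along which the weight grows faster than $e^{\Gamma t}$.

Fix a large $k$, and put $u=u_0^k$ and $M=\lceil ku^\beta\rceil$. Choose $M$ sites $y_1,\dots,y_M$ at mutual distances greater than $2k\ell$, all within distance $R=(2k\ell+1)\lceil M^{1/d}\rceil$ of the origin.

One stage of the route starts at a point $(s,x)$. Wait until the first integer time $s+\tau$ by which $x$ has spiked. Then $E\tau<2$, and
$$Y_{s,s+\tau}(x,x+y_i)\ge\gamma b(1+R)^{-p}\quad\text{for every }i.$$
Now look for bursts of size $u$ and range $k\ell$ at the points $(s+\tau,x+y_i)$. These events are independent, so by (11) they all fail with probability at most $e^{-k}$. If one occurs, end the stage at the endpoint of the first to be completed, breaking ties by a fixed translation-invariant rule. Otherwise end it at $(s+\tau+k\ell,x)$, using $Y(x,x)\ge1$.

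Along the route, $\log W$ increases in one stage by at least
$$-\Gamma\tau+\mathbf 1_{\rm success}\log\big(\gamma b(1+R)^{-p}u\big)-\mathbf 1_{\rm failure}\,\Gamma k\ell .$$
The mean of this quantity is at least $(1-p\beta/d)\,k\log u_0-O(\log k)$, which is positive for large $k$.

Stages end at stopping times, so they are independent and identically distributed. Their durations have finite mean and their displacements are bounded. Almost surely, after $N$ stages we are at a point $(t_N,x_N)$ with $t_N+|x_N|=O(N)$, and $W_{t_N}(x_N)\ge e^{cN}$ for large $N$.

For infinitely many $N$, the site $x_N$ spikes during the next unit of time. Then $W_{t_N+1}(0)\ge cN^{-p}W_{t_N}(x_N)$. This contradicts $t^{-1}\log W_t(0)\to0$. □

For $m>0$ write
$$a_m(t,y)=E\,W_t(y)^m,\qquad t\ge0,\ y\in\mathbb Z^d .$$
The norm $\|a_m\|_r$ is the $\ell^r$ norm in both variables.

**Lemma 3.2.** *Let $0<m<\sigma\le\kappa$. Let $\beta$ be admissible with parameters $u_0,\ell$, and let $r>\beta/m$. Then $\|a_m\|_r$ is bounded by a constant depending only on $d,m,\sigma,\beta,r,u_0,\ell$.*

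**Proof.** Each point where $W$ is large offers a chance for a further burst, so (10) limits the expected number of such points.

Let $S$ be a set of $V$ space-time points. Take the least $k$ such that $u=u_0^k$ satisfies $u^\beta\ge2V$, and put $\varepsilon=u^{-\beta}$. Fix $v>0$. For $z=(t,y)\in S$, let $H_z=\{W_t(y)>v\}$. Let $B_z$ be the event of a burst of size $u$ and range $k\ell$ at $z$, thinned by an independent coin so that $P(B_z)=\varepsilon$. This is possible by (11). On $H_z\cap B_z$ we have $\sup W>uv$.

Split $S$ into residue classes modulo $2k\ell+1$ in all $d+1$ coordinates. Order one class by nondecreasing time. If $z$ precedes $z'$, then $H_z$, $B_z$ and $B_{z'}$ depend on disjoint space-time regions and are independent. By (10) and Bonferroni's inequality,
$$(uv)^{-\sigma}\ge\sum_zP(H_z\cap B_z)-\sum_{z<z'}P(H_z\cap B_z\cap B_{z'})\ge\frac\varepsilon2\sum_zP(H_z).$$
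Summing over the classes gives $\sum_{z\in S}P(H_z)\le Dv^{-\sigma}$, where
$$D=2(2k\ell+1)^{d+1}u^{\beta-\sigma}\le c\,(\log 2V)^{d+1}V^{1-\sigma/\beta}.$$
Therefore
$$\sum_Sa_m\le\int_0^\infty mv^{m-1}\min(V,Dv^{-\sigma})\,dv=\frac{\sigma}{\sigma-m}V^{1-m/\sigma}D^{m/\sigma}\le c\,(\log2V)^{d+1}V^{1-m/\beta}.$$
The set $S$ was arbitrary. Hence the $V$-th largest value of $a_m$ is at most $c(\log2V)^{d+1}V^{-m/\beta}$, and the $r$-th powers of these bounds are summable. □

**Lemma 3.3.** *Let $m\le1$ and $r>1$, and let $j\ge2$ be an integer with $1/r':=1-j(1-1/r)>0$. Then*
$$\big\|(1+t)^{j-1}a_m\big\|_{r'}\le(j-1)!\,\|a_m\|_r^j .$$

**Proof.** Write $t=t_1+\dots+t_j$ with integers $t_i\ge0$. By (4), independence and the inequality $(\sum x_i)^m\le\sum x_i^m$,
$$a_m(t,y)\le\sum_{y_1+\dots+y_j=y}\ \prod_ia_m(t_i,y_i).$$
This holds for each of the $\binom{t+j-1}{j-1}\ge(1+t)^{j-1}/(j-1)!$ ways of splitting $t$. Adding these inequalities gives
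$$(1+t)^{j-1}a_m\le(j-1)!\,a_m^{*j},$$
where the convolution is in space and time. Young's inequality completes the proof. □

These two lemmas will handle $\kappa<2$. The next one handles the remaining case.

**Lemma 3.4.** *If $\kappa>1$, then $\Gamma=\gamma$. If $\kappa\ge2$, then also $G<\infty$.*

**Proof.** If $\kappa>1$, then (10) shows that $EW_t(0)=e^{(\gamma-\Gamma)t}g_t(0)$ is bounded. The walk is symmetric, so Fourier inversion shows that $g_t(0)$ decays subexponentially. Thus $\Gamma\ge\gamma$, and (7) gives equality.

For real $t$, put $f(t,y)=e^{-2\gamma t}E\,Y_{0,t}(0,y)^2$. Classify pairs of chains by their last common spike, if there is one. The Mecke formula gives, whatever the value of $\kappa$,
$$f(t,y)=g_t(y)^2+\int_0^t\sum_if(s,i)\,\rho(t-s,y-i)\,ds,\qquad\rho(t,y)=\gamma^2(Tg_t)(y)^2.\tag{12}$$
The total mass of $\rho$ is
$$\gamma^2\int_0^\infty\big(T^2e^{2\gamma t(T-I)}\big)_{00}\,dt=\frac\gamma2\sum_{k\ge2}K^{*k}(0).$$

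Suppose that $G=\infty$. Choose $R$ so that $\rho$ has mass at least $2$ on $\{t\le R,\ |y|\le R\}$. By (12), the numbers
$$F_k=\int_0^{kR}\sum_{|y|\le kR}f(t,y)\,dt$$
satisfy $F_{k+1}\ge2F_k$, so they grow exponentially.

On the other hand, a spike at $i$ raises the total weight $\Sigma$ by at most $\gamma w_i$, and by convexity
$$\sum_i\big[(\Sigma+\gamma w_i)^3-\Sigma^3\big]\le\big((1+\gamma)^3-1\big)\Sigma^3 .$$
Applying this in finite boxes and letting $L\to\infty$ gives $EW_t(y)^3\le e^{ct}$.

If $\kappa\ge2$, then (10), with $t$ rounded up, yields $P(W_t(y)>u)\le\min(cu^{-2},e^{ct}u^{-3})$. Since $\Gamma=\gamma$, integration gives $f(t,y)\le c(1+t)$. So $F_k$ grows at most polynomially, and $G$ must be finite. □

**Lemma 3.5.** *For every $\delta>0$, $\ \sum_tP\big(\sum_yW_t(y)>2e^{\delta t}\big)<\infty$.*

**Proof.** If $\kappa>1$, then $E\sum_yW_t(y)=1$ by Lemma 3.4, and Markov's inequality suffices.

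Let $\kappa\le1$, and put $B=(\gamma+1)/\alpha$ and $R=e^{Bt}$. By (H), $\sum_y|y|^\alpha g_t(y)\le ct$, so
$$E\sum_{|y|>R}W_t(y)\le ct\,e^{\gamma t}R^{-\alpha}=ct\,e^{-t}.$$
Choose $r>1$ with $Bd(1-1/r)<\kappa\delta/2$. Then choose $\kappa/2<m<\kappa<\beta$ with $\beta/m<r$. Lemma 3.2 and Hölder's inequality give
$$E\Big(\sum_{|y|\le R}W_t(y)\Big)^m\le\sum_{|y|\le R}a_m(t,y)\le c\,e^{Bd(1-1/r)t}.$$
Markov's inequality at level $e^{\delta t}$ now gives a summable bound for each of the two parts. □

## 4 The error threshold and the output performance

We now finish the proof of Theorem 1.1. Regard the spikes at $0$ as a background process of rate $1$ together with independent *extra* spikes of rate $\lambda-1$. In this section, $Y$ and $Z$ without superscripts refer to the infinite background system.

**Step 1: for some $m\in(0,1]$,**
$$\sum_{t\ge0}a_m(t,0)<\infty.\tag{13}$$

Suppose first that $\kappa<2$. Since $\kappa>0$ by Lemma 3.1, we can choose $m\le1$, $\beta$ and $r$ with $m<\kappa<\beta$ and $\beta/m<r<2$. Lemma 3.2, and Lemma 3.3 with $j=2$, show that $(1+t)a_m(t,0)$ belongs to $\ell^{r'}$ for some finite $r'>1$. The sequence $1/(1+t)$ belongs to the dual space, so Hölder's inequality gives (13).

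If $\kappa\ge2$, Lemma 3.4 gives $a_1(t,0)=g_t(0)$ and shows that the walk is transient. Then (13) holds with $m=1$.

**Step 2: $\lambda_c>1$.** By (13), (6) and monotonicity in time,
$$I=\int_0^\infty E\big(\gamma e^{-\Gamma\tau}Z_{0,\tau}(0)\big)^m\,d\tau<\infty,$$
and $EW_\tau(0)^m$ is bounded over real $\tau\ge0$. Sort the chains according to the extra spikes $s_1<\dots<s_k$ that they use. With $s_{k+1}=t$,
$$Y^\lambda_{0,t}(0,0)=\sum_{k\ge0}\ \sum_{s_1<\dots<s_k}Y_{0,s_1}(0,0)\prod_{i=1}^k\gamma Z_{s_i,s_{i+1}}(0).$$
Given the extra spikes, the factors in each term are independent. Take $m$-th powers term by term and integrate over the extra spikes:
$$E\big(e^{-\Gamma t}Y^\lambda_{0,t}(0,0)\big)^m\le c\sum_{k\ge0}\big((\lambda-1)I\big)^k .$$
For $\lambda<1+1/I$ the right side is finite and independent of $t$. Jensen's inequality then gives $\Lambda(\lambda)\le\Gamma$. Thus $\lambda_c\ge1+1/I>1$.

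**Step 3: learning above the threshold.** Let $\lambda>\lambda_c$, and fix $L_0$ with $\Lambda_{L_0}(\lambda)>\Gamma$. Take $L\ge L_0$, start the network from $e_0$ at an integer time $-N$, and let $w(t)$ be its unnormalized weights. Sorting chains by their last extra spike gives the coordinatewise bound
$$w(0)\le Y_{-N,0}(0,\cdot)+\sum_{\text{extra }s}\gamma\,w_0(s-)\,Z_{s,0}.$$

Let $D_j$ be the value of $Y_{-j+1,0}(0,0)$ in the box $\Omega_{L_0}$, with the extra spikes included. For $s\in(-j,-j+1]$ we have $w_0(0)\ge w_0(s-)D_j$ and $Z_{s,0}\le Z_{-j,0}$. Also $w_0(0)\ge D_N$. If $N_j$ is the number of extra spikes in $(-j,-j+1]$, then (6) gives
$$\frac1{\cos\theta(0)}\le\frac{\sum_yw_y(0)}{w_0(0)}\le U:=\sum_{j\ge1}\big(Q^{-1}+\gamma N_j\big)\frac{\sum_yZ_{-j,0}(y)}{D_j}.$$

The variable $U$ depends on neither $L$ nor $N$. By Lemma 3.5, (6) and the Borel–Cantelli lemma, the sums $\sum_yZ_{-j,0}(y)$ grow at exponential rate at most $\Gamma$. The denominators grow at rate $\Lambda_{L_0}(\lambda)>\Gamma$, and $N_j=O(j)$ almost surely. So $U<\infty$ almost surely, and
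$$A_L(\lambda)\ge E[1/U]>0\qquad\text{for all }L\ge L_0 .$$

**Step 4: slow learning.** Let $\psi>0$ be the left Perron vector of $TC$ on $\Omega_L$. Put $\Phi=\sum_i\psi_iw_i$ and $\pi_i=\psi_iw_i/\Phi$. A spike at $i$ multiplies $\Phi$ by $1+\gamma\mu_L\pi_i/C_{ii}$. By concavity, the drift of $\log\Phi$ is
$$\sum_iC_{ii}\log\big(1+\gamma\mu_L\pi_i/C_{ii}\big)\ge\log(1+\gamma\mu_L).$$
With (9) and (5), this yields
$$\log(1+\gamma\mu_L)\le\Lambda_L(\lambda)\le\gamma\mu_L .\tag{14}$$

If $\lambda>\lambda_0$, fix $L$ with $\mu_L>1$. For small $\gamma$, (14) gives $\Lambda(\lambda)>\gamma\ge\Gamma$. Hence $\limsup_{\gamma\to0}\lambda_c\le\lambda_0$, which settles the case $G=\infty$.

Now let $G<\infty$ and $\gamma<2/G$. The kernel $\rho$ in (12) has mass less than $1$, and $\int_0^\infty\sum_yg_t(y)^2\,dt<\infty$. Hence $f$ has finite total mass. The variable $M_t=e^{-\gamma t}\sum_yY_{0,t}(0,y)$ has mean $1$, and the decomposition used for (12) gives
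$$EM_t^2=1+\gamma^2\int_0^t\sum_if(s,i)\,ds\le c .$$
By the Paley–Zygmund inequality, $P(M_t\ge1/2)$ is bounded below. Lemma 3.5 then forces $\Gamma=\gamma$. For $\lambda\le\lambda_0$ we have $\mu_L\le1$, so (14) gives $\Lambda(\lambda)\le\Gamma$. Thus $\lambda_c\ge\lambda_0$.

Together with (8) and the conclusion of Section 2, this proves Theorem 1.1. □

**Corollary 4.1.** *Let $d\ge1$ and let $K$ be even and satisfy (H). Let $\xi(k,x)$ be independent, identically distributed, nonconstant, and bounded away from $0$ and $\infty$. Then the free energy*
$$\lim_{t\to\infty}\frac1tE\log\sum_{x_0=0,\,x_1,\dots,\,x_t=0}\ \prod_{k=1}^tK(x_k-x_{k-1})\,\xi(k,x_k)\,e^{h\mathbf 1\{x_k=0\}}$$
*is constant for $h$ in some interval $[0,h_0]$ with $h_0>0$.*

**Proof.** Normalize so that $E\xi=1$. At $h=0$ the point-to-point partition functions satisfy (4). Define bursts by confining the paths, allowing $\kappa=\infty$.

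In Lemma 3.1 a jump now takes one step, and staying in place costs a bounded factor per step. The estimate of the mean gain is unaffected. Lemmas 3.2 and 3.3 are unchanged.

In Lemma 3.4 the mean growth rate $\gamma$ is replaced by $0$, and the third-moment bound is immediate. The second moment dominates its convolution, over positive times, with $\rho(t,y)=\mathrm{Var}(\xi)K^{*t}(y)^2$. This kernel has infinite mass when $G=\infty$, so the same contradiction results.

Thus (13) holds. Expanding $e^{h\mathbf 1}=1+(e^h-1)\mathbf 1$ as in Step 2 gives a geometric series with ratio $(e^h-1)^m\sum_ta_m(t,0)$, which is less than $1$ for small $h$. □

## 5 Computing the threshold near perfect quality

This section proves Theorem 1.2. Put
$$\nu=\frac dp,\qquad\varphi(m)=\frac{(1+\gamma)^m-1}{m}.$$
The function $\varphi$ is strictly increasing, with $\varphi(0+)=\log(1+\gamma)$. Hence $\lambda_*=\varphi(\nu)/\varphi(0+)>1$. For each $Q\in(0,1)$, (H) holds and Lemma 3.1 gives $\kappa\ge\nu$.

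**Step 1: $\Gamma\to\varphi(\nu)$ as $Q\to1$.** In the background system, $Y_{0,t}(0,0)\ge(1+\gamma Q)^{N_t}$, where $N_t$ counts the spikes at $0$. For $m<\nu$, (10) shows that $EW_t(0)^m$ is bounded. Therefore
$$m\Gamma\ge(1+\gamma Q)^m-1 .$$

For $\nu<m\le1$, the sum $\sum_yJ(y)^m$ is finite. A spike at $i$ raises $\sum_yw_y^m$ by at most $\chi w_i^m$, where
$$\chi=(1+\gamma Q)^m-1+\big(\gamma(1-Q)\big)^m\sum_yJ(y)^m .$$
So $EY_{0,t}(0,0)^m\le e^{\chi t}$, and $m\Gamma\le\chi$.

Let $Q\to1$, and then let $m\to\nu$ from each side. This proves the claim. By (8), it also proves $\limsup_{Q\to1}\lambda_c\le\lambda_*$.

**Step 2: each $\beta>\nu$ is admissible for all $Q$ near $1$, with parameters independent of $Q$.** Choose $Q_0<1$ and $\Gamma'$ with
$$\varphi(\nu)<\Gamma'<\frac{(1+\gamma Q_0)^\beta-1}{\beta},$$
and put $V_t=e^{-\Gamma't}(1+\gamma Q_0)^{N_t}$.

For $\beta'$ slightly below $\beta$, the moment $EV_t^{\beta'}$ is unbounded in $t$. So the bound $P(V_t>u)\le u^{-\beta}$ cannot hold for all integers $t$ and all $u>1$. Pick $\ell$ and $u_0>1$ with $P(V_\ell>u_0)>u_0^{-\beta}$.

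For $Q$ near $1$ we have $Q\ge Q_0$ and $\Gamma\le\Gamma'$. The event $V_\ell>u_0$ then implies a burst of size $u_0$ and range $\ell$.

**Step 3: a uniform bound on returning weight.** Fix $1\le\lambda<\lambda_*$, and choose $m\in(0,\nu/2]$ with $\lambda\varphi(m)<\varphi(\nu)$. By Step 1, there is $\delta>0$ such that
$$m\big(\Gamma-\lambda\varphi(m)\big)\ge\delta\tag{15}$$
for all $Q$ near $1$.

Choose an integer $j$ with $(j-1)m\ge2$, and put $r=2j/(2j-1)$. Then $r'=2$ in Lemma 3.3. Finally choose $\nu/2<m'<\nu<\beta$ with $\beta/m'<r$.

Apply Lemma 3.2 with $\sigma=\nu$ and the parameters from Step 2, and then apply Lemma 3.3. We obtain
$$\Big(\sum_ya_{m'}(t,y)^2\Big)^{1/2}\le c\,(1+t)^{1-j}.$$
Here and below, $c$ is independent of $Q$ near $1$.

In the background system, let $H_t=e^{-\Gamma t}\sum_xJ(x)Y_{0,t}(x,0)$. Since $2m'p>d$, the function $J^{m'}$ is square summable. The Cauchy–Schwarz inequality gives $EH_t^{m'}\le c(1+t)^{1-j}$. By Jensen's inequality,
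$$EH_t^m\le c\,(1+t)^{-2}.\tag{16}$$

**Step 4: the preferred input gains nothing.** Now let input $0$ spike at rate $\lambda$, and let $N(s,s')$ count its spikes strictly between $s$ and $s'$. Such a spike acts by the matrix
$$\big(I+\gamma Q\,e_0e_0^{\mathsf T}\big)+\gamma(1-Q)\,Je_0^{\mathsf T}.$$
Call the dynamics *sealed* if the second summand is dropped, so that synapse $0$ receives leaks but sends none.

Let $X_{s,s'}$ be the weight at $0$ just before time $s'$ in the sealed dynamics, started from $J$ at time $s$. Expand in the dropped summand. With $s_{k+1}=t$, and with the $s_i$ ranging over spikes at $0$,
$$Y^\lambda_{0,t}(0,0)=\sum_{k\ge0}\ \sum_{s_1<\dots<s_k}(1+\gamma Q)^{N(0,s_1)}\prod_{i=1}^k\gamma(1-Q)X_{s_i,s_{i+1}}.\tag{17}$$

In the sealed dynamics started at time $0$, let $S_l$ be the weight delivered to synapse $0$ by the other synapses during $(l,l+1]$. It depends only on spikes away from $0$, and $S_l\le e^{\Gamma(l+1)}H_{l+1}$. Furthermore,
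$$X_{0,\tau}\le\sum_{0\le l\le\tau}S_l\,(1+\gamma)^{N(l,\tau)},\qquad E(1+\gamma)^{mN(l,\tau)}=e^{\lambda m\varphi(m)(\tau-l)}.$$
Independence, (15), (16) and $\Gamma\le\gamma$ give
$$\int_0^\infty E\big(e^{-\Gamma\tau}X_{0,\tau}\big)^m\,d\tau\le c\sum_{l\ge0}(1+l)^{-2}\int_l^\infty e^{-\delta(\tau-l)}\,d\tau\le c .$$

Take $m$-th powers term by term in (17) and apply the Mecke formula. By (15), the first factor, normalized by $e^{-\Gamma s_1}$, has $m$-th moment at most $1$. Hence
$$E\big(e^{-\Gamma t}Y^\lambda_{0,t}(0,0)\big)^m\le\sum_{k\ge0}\big(c\,(1-Q)^m\big)^k .$$
For $Q$ near $1$ the series converges, so $\Lambda(\lambda)=\Gamma$ and $\lambda_c\ge\lambda$. Since $\lambda<\lambda_*$ was arbitrary, Theorem 1.2 follows. □

## 6 Discussion and conclusions

For sparse inputs and leaks satisfying (H), the question in [P] has a positive answer. If $1<\lambda<\lambda_c$, any prescribed positive accuracy is attained by only finitely many network sizes, however long the training. This requires neither a nonlinear neuron nor a quality that declines with size. When the leak walk is recurrent, the averaged equation learns at every size, so the catastrophe is caused by the fluctuations of the input.

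The mechanism can be described informally. In a large network some synapse is always having an unusually active period. Leaks pass weight from one such synapse to the next, and this relay competes with the preferred input. Near perfect quality the relay grows at rate $\varphi(d/p)$, while the preferred synapse grows at rate $\lambda\log(1+\gamma)$. Theorem 1.2 says that the threshold is where the two rates meet. A similar selection of a growth rate by a fractional moment occurs for polymers on trees [DS].

For example, take a dendrite with inverse-square leaks and $\gamma=1$. Then $\lambda_*=2(\sqrt2-1)/\log2\approx1.195$. An input that is 15% more active than the others is learned exactly at $Q=1$, at every size. At every imperfect quality sufficiently close to $1$, its accuracy tends to zero as the network grows. The order of limits matters here: first time, then size, then quality.

Several questions remain open. We have not determined the behavior at $\lambda=\lambda_c$, or the rate at which $A_L$ tends to zero, so we give no numerical size limit. We use boxes where [P] uses rings, and we do not treat dense inputs. Finally, (H) excludes strictly nearest-neighbor and purely exponential leaks. On a line, [TL] and [BSS] suggest that those have $\lambda_c=1$. If so, whether a dendrite has an error catastrophe depends on the far tail of its leak profile.

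## References

[AY] K. S. Alexander, G. Yıldırım, *Directed polymers in a random environment with a defect line*, Electronic Journal of Probability 20 (2015), arXiv:1402.6660

[Bi] G. Birkhoff, *Extensions of Jentzsch's theorem*, Transactions of the American Mathematical Society 85, pp 219-227 (1957)

[Br] C. S. Brito, *Scaling of learning time for high dimensional inputs*, arXiv:2603.01184 (2026)

[BSS] R. Basu, V. Sidoravicius, A. Sly, *Last passage percolation with a defect line and the solution of the slow bond problem*, arXiv:1408.3464 (2014)

[CA] K. J. A. Cox, P. R. Adams, *Hebbian crosstalk prevents nonlinear unsupervised learning*, arXiv:0802.2967 (2008)

[D] A. Dey, *The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$*, arXiv:2607.23914 (2026)

[DGLT] B. Derrida, G. Giacomin, H. Lacoin, F. L. Toninelli, *Fractional moment bounds and disorder relevance for pinning models*, Communications in Mathematical Physics 287, pp 867-887 (2009)

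[DS] B. Derrida, H. Spohn, *Polymers on disordered trees, spin glasses, and traveling waves*, Journal of Statistical Physics 51, pp 817-840 (1988)

[E] M. Eigen, *Selforganization of matter and the evolution of biological macromolecules*, Naturwissenschaften 58, pp 465-523 (1971)

[JL1] S. Junk, H. Lacoin, *The tail distribution of the partition function for directed polymers in the weak disorder phase*, arXiv:2405.04335 (2024)

[JL2] S. Junk, H. Lacoin, *Coincidence of critical points for directed polymers for general environments and random walks*, arXiv:2502.04113 (2025)

[Ki] J. F. C. Kingman, *Subadditive ergodic theory*, Annals of Probability 1, pp 883-909 (1973)

[LP] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017)

[O] E. Oja, *A simplified neuron model as a principal component analyzer*, Journal of Mathematical Biology 15, pp 267-273 (1982)

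[P] *An extended Hebbian model of unsupervised learning*, preprint (March 17, 2006)

[RA] A. Rădulescu, P. Adams, *Hebbian crosstalk and input segregation*, arXiv:1207.7257 (2012)

[RCA] A. Rădulescu, K. Cox, P. Adams, *Hebbian inspecificity in the Oja model*, arXiv:0801.1931 (2008)

[TL] L.-H. Tang, I. F. Lyuksyutov, *Directed polymer localization in a disordered medium*, Physical Review Letters 71, pp 2745-2748 (1993)
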